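\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large\bf Weighted Empirical Risk Minimization with Estimated Weights:\\
A Short Proof based on Resampling within Strata}

\bigskip
\textbf{ABSTRACT}
\end{center}

\noindent
We study learning from a population divided into finitely many strata, whose
proportions change between training and testing. Vogel, Achab, Cl\'emen\c{c}on and
Tillier bounded the excess risk of the rule obtained by weighting each stratum by the
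ratio of its test probability to its observed frequency. They first treat the ideal
importance weights, by symmetrization and contraction, and then control the effect of
estimating them, by linearization. We replace these three devices with one identity.
If a suitable random subset of the observations is redrawn, each within its own
stratum, the error of the weighted risk is exactly twice the largest weight times the
conditional expectation of an \textit{unweighted} Rademacher sum. The bounded
differences inequality is then the only result we need to quote. It gives their
theorem in full, with a smaller bound and a weaker condition on the sample size. Their
theorem on positive-unlabeled learning follows as a special case.

\bigskip\noindent
\textbf{Keywords:} Statistical Learning Theory, Sample Selection Bias,
Post-Stratification, Coupling.

\section{Introduction}\label{sec:intro}

A learning problem is specified by a parameter set $\Theta$, a measurable loss
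$\ell:\Theta\times\mathcal{Z}\to[0,L]$ with $0<L<\infty$, and a test distribution $P$
on $\mathcal{Z}$. One looks for a parameter with small risk
\[
\cR_P(\theta)=\int \ell(\theta,z)\,dP(z).
\]
Often the available data $Z'_1,\ldots,Z'_n$ are i.i.d.\ from another distribution
$P'$, in which some groups are over-represented. The \textit{stratum-shift} model
describes this situation. Each observation $Z'_i=(X'_i,S'_i)$ includes a stratum
$S'_i\in\{1,\ldots,K\}$, and
\[
P'=\sum_{k=1}^K p'_kP_k,\qquad P=\sum_{k=1}^K p_kP_k,
\]
where $p'_k=\Prob\{S'_1=k\}>0$ and $P_k$ is the law of $Z'_1$ given $S'_1=k$. The
$p_k$'s are known, while the $p'_k$'s and the $P_k$'s are not. The importance function
$\Phi=dP/dP'$ equals $p_k/p'_k$ on stratum $k$, so that
$\|\Phi\|_\infty=\max_k p_k/p'_k$.

\medskip\noindent
{\bf Weighted ERM.} Let $n'_k$ be the number of observations in stratum $k$. Weighted
Empirical Risk Minimization (ERM) returns any minimizer $\widetilde\theta_n$ over
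$\Theta$ of
\begin{equation}\label{eq:wrisk}
\widetilde{\cR}_n(\theta)=\frac1n\sum_{i=1}^n w_i\,\ell(\theta,Z'_i),
\qquad\text{where } w_i=\frac{np_k}{n'_k}\text{ if }S'_i=k.
\end{equation}
The size of the class $\cF=\{\ell(\theta,\cdot):\theta\in\Theta\}$ is measured by
\[
R'_n(\cF)=\E_\sigma\left[\sup_{\theta\in\Theta}\frac1n
\left|\sum_{i=1}^n\sigma_i\,\ell(\theta,Z'_i)\right|\right],
\]
the $\sigma_i$'s being i.i.d.\ uniform signs, independent of the data. The main result
of \citet[Theorem 1]{VACT} is the following. Let $\varepsilon\in(0,1/2)$ and
$\delta\in(0,1)$. If every $p'_k$ lies in $(\varepsilon,1-\varepsilon)$ and
$n\ge 2\log(4K/\delta)/\varepsilon^2$, then with probability at least $1-\delta$ the
excess risk $\cR_P(\widetilde\theta_n)-\inf_{\Theta}\cR_P$ is at most
\begin{equation}\label{eq:target}
\frac{2\max_kp_k}{\varepsilon}
\left(2\E[R'_n(\cF)]+L\sqrt{\frac{2\log(2/\delta)}{n}}\right)
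+\frac{4L}{\varepsilon^2}\sqrt{\frac{\log(4K/\delta)}{2n}}.
\end{equation}

The difficulty is that the denominators $n'_k$ make the terms of \eqref{eq:wrisk}
dependent. The original proof therefore passes through the ideal weights $\Phi(Z'_i)$,
and the last term of \eqref{eq:target} pays for the comparison. The purpose of this
note is to prove the theorem without making that comparison. We read the weights, once
rescaled, as \textit{probabilities of redrawing an observation within its stratum}.
Such redrawing leaves the law of the sample unchanged, however the probabilities depend
on the counts $n'_k$, so their randomness does no harm.

Section \ref{sec:resampling} describes the resampling and relates it to earlier work.
Section \ref{sec:main} states the resulting bounds, for stratified populations and for
positive-unlabeled data, and section \ref{sec:conclusion} concludes. The Appendix
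contains all the proofs.

\section{Resampling within Strata - An Exact Identity}\label{sec:resampling}

We write $\I\{\mathcal{E}\}$ for the indicator of an event $\mathcal{E}$ and, as is
customary, take suprema and minimizers to be measurable. From now on the $p_k$'s may be
any nonnegative numbers, not all zero. The proofs are unaffected, and subsection
\ref{subsec:pu} uses masses that do not sum to one. Put
\[
W=\max_{i\le n}w_i\ \text{ if every stratum is observed},\qquad
W=+\infty\ \text{ otherwise}.
\]

\noindent
{\bf The resampled data.} Given the training sample, draw $2n$ independent variables:
for each $i\le n$, a variable $U_i$ uniform on $[-1,1]$ and a fresh observation
$Z''_i$ with law $P_{S'_i}$. Define
\[
\sigma_i=\operatorname{sign}(U_i),\qquad
I=\{i:\ 0<U_i\le w_i/W\},\qquad
\bar Z_i=\begin{cases}Z''_i&\text{if }i\in I,\\ Z'_i&\text{otherwise.}\end{cases}
\]
We denote by $\E^*$ integration over the $U_i$'s and the $Z''_i$'s, with the training
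sample held fixed.

\begin{lemma}\label{lem:identity}
(i) The sequences $(\bar Z_i,\sigma_i)_{i\le n}$ and $(Z'_i,\sigma_i)_{i\le n}$ have
the same law, that of an i.i.d.\ sample from $P'$ with independent uniform signs.

\noindent (ii) For every training sample with $W<\infty$ and every bounded measurable
function $f$,
\begin{equation}\label{eq:identity}
\int f\,dP-\frac1n\sum_{i=1}^n w_if(Z'_i)
=2W\,\E^*\left[\frac1n\sum_{i=1}^n\sigma_if(\bar Z_i)\right].
\end{equation}
\end{lemma}

The left side of \eqref{eq:identity} is the error to be controlled. By (i), the sum on
the right has i.i.d.\ terms, and its law does not involve the weights.

\medskip\noindent
{\bf Related work.} The quantity \eqref{eq:wrisk} is the post-stratified mean of survey
sampling, and studying it conditionally on the strata is a classical idea, see
\citet{HS} and \citet{MSY}. \citet{AB} analyze the corresponding empirical process when
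$P'=P$. In learning theory, \citet{CMM} treat known importance weights, while
\citet{ALYA} and \citet{vdL} allow estimated weights and, like \citet{VACT}, account
for their estimation error. \citet{XDKR} and \citet{SLHY} give bounds with one
complexity term per group, the latter conditionally on group membership, whereas
\eqref{eq:target} involves the Rademacher average of the pooled sample. The closest
argument to ours that we know is that of \citet{Mar} for balancing weights. He
conditions on the covariates and treatments, draws conditional copies of the outcomes,
and then applies symmetrization and contraction.

The ingredients of our proof have well-known sources. Ghost samples and random signs
come from \citet{VC} and \citet{GZ}. Viewing a bounded coefficient as an average of
extreme values is the idea behind the contraction principle \citep[Theorem 4.4]{LT}.
Passing an exponential moment bound to an average by Jensen's inequality goes back to
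\citet{Hoe}. Our contribution is to combine them in a coupling that accepts
data-dependent weights. We have not met \eqref{eq:identity} in the literature, and we
know of no proof of \eqref{eq:target} other than the original one.

\section{Weighted ERM - Excess Risk Bounds}\label{sec:main}

We apply Lemma \ref{lem:identity} to the two problems for which \citet{VACT} state
theorems.

\subsection{Stratified Populations}

The first bound involves the largest weight actually used by the learner. It requires
no lower bound on $n$ or on the $p'_k$'s.

\begin{theorem}\label{th:random}
For any $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cR_P(\widetilde\theta_n)-\inf_{\theta\in\Theta}\cR_P(\theta)
\le 2W\left(\E[R'_n(\cF)]+L\sqrt{\frac{2\log(1/\delta)}{n}}\right).
\]
\end{theorem}

If every stratum receives at least half of its expected number of observations, then
$W\le2\|\Phi\|_\infty$. This leads to the main result.

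\begin{theorem}\label{th:main}
Let $\varepsilon,\delta\in(0,1)$. Suppose that $\min_kp'_k\ge\varepsilon$ and
$n\ge2\log(2K/\delta)/\varepsilon^2$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cR_P(\widetilde\theta_n)-\inf_{\theta\in\Theta}\cR_P(\theta)
\le 4\|\Phi\|_\infty\left(\E[R'_n(\cF)]+L\sqrt{\frac{2\log(2/\delta)}{n}}\right).
\end{equation}
When $\sum_kp_k=1$, the right side of \eqref{eq:main} is at most \eqref{eq:target}. In
particular, Theorem 1 of \citet{VACT} holds.
\end{theorem}

Thus the factor $\varepsilon^{-2}$ and the term $\log K$ are needed only in the
condition on $n$.

\begin{remark}
The original proof splits the error into two parts. The part with ideal weights is
bounded by Theorem 3.2 of \citet{BBL}, which rests on symmetrization and bounded
differences, and then by the contraction principle. The other part is bounded by a
second-order expansion of each $n/n'_k$, an estimate of its remainder, and a tail bound
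for the counts. Of these steps we keep only bounded differences and the lower tail of
the counts. The splitting and all the other steps are replaced by Lemma
\ref{lem:identity}, whose proof uses no inequality.
\end{remark}

\subsection{Positive and Unlabeled Data}\label{subsec:pu}

Consider binary classification with class-conditional laws $F_+$ and $F_-$ and a known
probability $p$ for the positive class. The test error of a classifier $g$ is
\[
\mathcal{L}(g)=pF_+\{g=-1\}+(1-p)F_-\{g=+1\}.
\]
With probability $q$, a training pair $(X',Y')$ has $Y'=+1$ and $X'\sim F_+$. Otherwise
it is unlabeled: $Y'=-1$ and $X'\sim F=pF_++(1-p)F_-$. Let $n'_+$ and $n'_-$ count the
pairs of each kind, and let $\widetilde g_n$ minimize
\begin{equation}\label{eq:pu}
\sum_{i:\,Y'_i=+1}\frac{2p}{n'_+}\I\{g(X'_i)=-1\}
+\sum_{i:\,Y'_i=-1}\frac{1}{n'_-}\I\{g(X'_i)=+1\}
\end{equation}
over a class $\cG$. This criterion comes from \citet{PNS}. We write $R'_n(\cG)$ for the
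Rademacher average of the losses $\I\{g(x)\ne y\}$, $g\in\cG$.

\begin{corollary}\label{cor:pu}
Let $\varepsilon\in(0,1/2)$, $\delta\in(0,1)$, $q\in[\varepsilon,1-\varepsilon]$ and
$n\ge2\log(4/\delta)/\varepsilon^2$. With probability at least $1-\delta$,
\[
\mathcal{L}(\widetilde g_n)-\inf_{g\in\cG}\mathcal{L}(g)
\le\frac{4\max(2p,1)}{\varepsilon}
\left(\E[R'_n(\cG)]+\sqrt{\frac{2\log(2/\delta)}{n}}\right).
\]
This implies Theorem 2 of \citet{VACT}.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The guarantees for weighted ERM under stratum shift can be proved without showing that
the estimated weights are close to the ideal ones. Three properties of the weights
suffice: they depend only on the strata, they give each stratum its target mass, and
they are not too large. The first makes the resampled data i.i.d., the second gives the
identity \eqref{eq:identity}, and the third bounds its factor $W$.

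\section*{Appendix - Proofs}

We quote one result, the bounded differences inequality of \citet{McD}, in its
exponential form \citep[Theorem 6.2 and its proof]{BLM}. If $V$ is a function of $n$
independent variables that changes by at most $c$ when any one of them is modified,
then $\E e^{\lambda(V-\E V)}\le e^{n\lambda^2c^2/8}$ for all $\lambda>0$. By Markov's
and Jensen's inequalities with $\lambda=4t/(nc^2)$, it follows that for any $t>0$ and
any sub-$\sigma$-field $\mathcal{A}$,
\begin{equation}\label{eq:bd}
\Prob\{\E[V\mid\mathcal{A}]>\E V+t\}
\le e^{-\lambda t}\,\E e^{\lambda(V-\E V)}\le e^{-2t^2/(nc^2)}.
\end{equation}

\subsection*{Proof of Lemma \ref{lem:identity}}

(i) Condition on all the $S'_i$'s and $U_i$'s. This fixes the signs and the set $I$.
The $2n$ variables $Z'_i,Z''_i$ are then independent, and the two with index $i$ both
have law $P_{S'_i}$. Hence $(\bar Z_i)_{i\le n}$ has the same conditional law as
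$(Z'_i)_{i\le n}$, whatever $I$ is.

\noindent (ii) Since $\sigma_i=+1$ for $i\in I$,
\[
\sigma_if(\bar Z_i)=\sigma_if(Z'_i)+\I\{i\in I\}\bigl(f(Z''_i)-f(Z'_i)\bigr).
\]
With the training sample fixed, $\sigma_i$ is centered, and the event $\{i\in I\}$ has
probability $w_i/(2W)$ and is independent of $Z''_i$. Therefore
\[
2W\,\E^*[\sigma_if(\bar Z_i)]=w_i\int f\,dP_{S'_i}-w_if(Z'_i).
\]
No stratum is empty, so the weights in stratum $k$ add up to $np_k$. Averaging over $i$
gives \eqref{eq:identity}. \qed

\subsection*{Proof of Theorem \ref{th:random}}

Fix $\theta_0\in\Theta$, and set
\[
f_\theta=\ell(\theta,\cdot)-\ell(\theta_0,\cdot),\qquad
V=\sup_{\theta\in\Theta}\frac1n\sum_{i=1}^n\sigma_if_\theta(\bar Z_i).
\]
For a training sample with $W<\infty$, apply \eqref{eq:identity} to
$f=f_{\widetilde\theta_n}$, which is a fixed function under $\E^*$. We have
$\sum_iw_if(Z'_i)\le0$ because $\widetilde\theta_n$ minimizes \eqref{eq:wrisk}, so
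\[
\cR_P(\widetilde\theta_n)-\cR_P(\theta_0)\le2W\,\E^*V.
\]
By Lemma \ref{lem:identity}(i), the terms $\sigma_i\ell(\theta_0,\bar Z_i)$ are
centered, whence $\E V\le\E[R'_n(\cF)]$, and the pairs $(\bar Z_i,\sigma_i)$ are
independent. Modifying one pair changes $V$ by at most $c=2L/n$, as $|f_\theta|\le L$.
Use \eqref{eq:bd} with $t=L\sqrt{2\log(1/\delta)/n}$ and $\mathcal{A}$ generated by the
training sample. It gives $\Prob\{\E^*V>\E[R'_n(\cF)]+t\}\le\delta$, and so
\[
\Prob\left\{\cR_P(\widetilde\theta_n)-\cR_P(\theta_0)
>2W\bigl(\E[R'_n(\cF)]+t\bigr)\right\}\le\delta,
\]
this event being impossible when $W=\infty$. Along a sequence of $\theta_0$'s whose
risks decrease to $\inf_\Theta\cR_P$, these events increase to the event that the
stated bound fails. \qed

\subsection*{Proof of Theorem \ref{th:main}}

Inequality \eqref{eq:bd} with the same $\mathcal{A}$, $V=-n'_k$ and $c=1$ gives
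\[
\Prob\{n'_k<np'_k/2\}\le e^{-n\varepsilon^2/2}\le\frac{\delta}{2K}.
\]
Summing over $k$, we get $W\le2\|\Phi\|_\infty$ with probability at least $1-\delta/2$.
Theorem \ref{th:random} at level $\delta/2$ now gives \eqref{eq:main}.

Finally, since $\|\Phi\|_\infty\le\max_kp_k/\varepsilon$, the right side of
\eqref{eq:main} exceeds the first term of \eqref{eq:target} by at most
\begin{equation}\label{eq:surplus}
\frac{4L\max_kp_k}{\varepsilon}\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{equation}
When $\max_kp_k\le1$, this is smaller than the second term of \eqref{eq:target}. \qed

\subsection*{Proof of Corollary \ref{cor:pu}}

Take $Y'$ as the stratum, with masses $p_+=2p$ and $p_-=1$, and take the loss
$\I\{g(x)\ne y\}$. Then \eqref{eq:wrisk} is \eqref{eq:pu}. Since $(1-p)F_-=F-pF_+$,
\[
\cR_P(g)=2pF_+\{g=-1\}+F\{g=+1\}=\mathcal{L}(g)+p.
\]
The bound is thus \eqref{eq:main} with $K=2$, $L=1$ and
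$\|\Phi\|_\infty\le\max(2p,1)/\varepsilon$. The bound in Theorem 2 of \citet{VACT} is
the first term of \eqref{eq:target} for these masses, plus
$4(2p+1)\varepsilon^{-2}\sqrt{\log(4/\delta)/(2n)}$. The latter quantity is larger than
\eqref{eq:surplus}. \qed

\end{document}
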